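# Quantum Diffusion Sampling with L²-Accurate Scores: Square-Root Query Complexity for Classical and Coherent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a diffusion sampler is measured by its number of score evaluations. For classical algorithms this cost was recently determined: when the $L^2$ score error is a small constant, $\widetilde\Theta(d)$ evaluations are necessary and sufficient in dimension $d$. In this work, we determine the quantum cost in the same regime and show that it is $\widetilde\Theta(\sqrt d)$. For any boundedly supported data and any score estimate with $L^2$ error $\varepsilon$, we give a quantum algorithm that reaches error $O(\varepsilon+\delta)$ with $\widetilde O(\sqrt d)$ queries. The dependence on $1/\delta$ is polylogarithmic, $d$ can be replaced by the intrinsic dimension, and the estimate need not even be continuous. The algorithm therefore beats the optimal classical trade-off between queries and score error. It also prepares the coherent state $\int\sqrt{p(x)}\,|x\rangle\,dx$ of the smoothed data distribution, which is a stronger output than a sample. The proof combines a coherent predictor-corrector scheme, whose cost is determined by the corrections it makes, with a perturbation bound for the denoiser along arbitrary stopping times. We complement it with an $\Omega(\varepsilon\sqrt d)$ quantum lower bound.

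## 1 Introduction

Diffusion models generate data by repeatedly denoising a noisy observation (Song et al., 2021). Let $X\sim\mu$ be a data point in $\mathbb R^d$ and let $B$ be an independent Brownian motion. Up to scaling and a change of time, the usual models use the observations

$$Y_s=sX+B_s,\qquad s\ge 0,$$

and train a network $\hat m$ to approximate the denoiser

$$m_s(y)=\mathbb E[X\mid Y_s=y].$$

Evaluating the denoiser is equivalent to evaluating the score. A sampler stops early, at $S=\sigma^{-2}$, and aims at the law $p_\sigma=\mu*\mathcal N(0,\sigma^2I_d)$ of $Y_S/S$. Training controls only the mean squared error $\varepsilon^2$ of $\hat m$.

The classical query complexity of this task is now understood. Benton et al. (2024) proved a nearly linear upper bound in $d$, and Xun and Price (2026) proved an $\widetilde\Omega(\sqrt d)$ lower bound. Chen, Chen and Chewi (2026) then showed that, for $\eta\in[d^{-1/2},1]$, $\widetilde O(\eta d)$ queries give error $\widetilde O(\varepsilon/\sqrt\eta)$, and that this trade-off is tight. With $\widetilde O(\sqrt d)$ queries, the score error is thus amplified by about $d^{1/4}$.

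Much less is known when the network can be evaluated in superposition. In that setting one can also ask for the *qsample*

$$|\sqrt{p_\sigma}\rangle=\int\sqrt{p_\sigma(x)}\,|x\rangle\,dx,$$

which is the input of many quantum algorithms for estimation and testing. Running a classical sampler reversibly does not in general produce this state, because the output remains entangled with the sampler's randomness (Aharonov and Ta-Shma, 2003). Layden et al. (2025) prepare qsamples from flow models, but their bound scales as $d^6$ and involves derivatives of order $\Omega(d)$. This leaves the following question:

*How many quantum queries to an $L^2$-accurate score are needed to produce a sample, or a qsample, of the data?*

### 1.1 Our Contribution

We show that both tasks take $\widetilde\Theta(\sqrt d)$ queries when $\varepsilon$ is a small constant. Our upper bound holds for every $\varepsilon$. Table 1 compares the results.

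**Square-Root Complexity without Error Amplification.** Theorem 1 gives error $O(\varepsilon+\delta)$ with $\widetilde O(\sqrt{d_\star})$ queries, where $d_\star\le d$ is the intrinsic dimension. The constant in front of $\varepsilon$ is absolute. To our knowledge, this is the first provable quantum speedup for Gaussian diffusion sampling under the standard $L^2$ assumption.

**Coherent Samples at the Same Cost.** The guarantee holds for the qsample itself. It needs no bound on the derivatives of the estimate and no isoperimetric assumption on the data.

**A Matching Lower Bound.** Theorem 2 shows that even an ordinary sample requires $\Omega(\varepsilon\sqrt d)$ quantum queries.

| Algorithm | Output | Queries | Error | Reference |
|---|---|---|---|---|
| Classical | sample | $\widetilde O(d/\delta^2)$ | $O(\varepsilon+\delta)$ | Benton et al. (2024) |
| Classical | sample | $\widetilde O(d_\star)$ | $O(\varepsilon+\delta)$ | Chen, Chewi, Daskalakis and Rakhlin (2026) |
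| Classical | sample | $\widetilde O(\eta d)$, tight | $\widetilde O(\varepsilon/\sqrt\eta)$ | Chen, Chen and Chewi (2026) |
| Quantum | qsample | $O(d^6/\delta^{1+O(1/d)})$ (\*) | $\delta$ (\*) | Layden et al. (2025) |
| Quantum | qsample | $\widetilde O(\sqrt{d_\star})$ | $O(\varepsilon+\delta)$ | **Theorem 1** |
| Quantum | sample | $\Omega(\varepsilon\sqrt d)$ | $1/4$ | **Theorem 2** |

Table 1: Query complexity with score error $\varepsilon$. The entry (\*) uses a different oracle, hides smoothness factors, and measures the error from the law of the learned flow. See Appendix B.

## 2 Related Work

**Query Complexity of Diffusion Sampling.** Besides the works above, Chen, Chewi, Daskalakis and Rakhlin (2026) obtain polylogarithmic dependence on $1/\delta$ and linear dependence on a covering-number dimension, following Li and Yan (2024). We use the martingale view of the denoiser from stochastic localization (Montanari, 2023; Benton et al., 2024). An old denoiser value serves as a draft in autospeculation (Anari et al., 2025), where the purpose is to reduce the number of parallel rounds. Our hard instance is a variant of the masked random codebooks of Xun and Price (2026) and of *Score Accuracy and the Query Complexity of Diffusion Sampling* (2026).

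**Preparation of Coherent Samples.** Grover and Rudolph (2002) prepare qsamples from computable conditional probabilities. Aharonov and Ta-Shma (2003) use rapidly mixing Markov chains. The closest work on generative models is Layden et al. (2025), which simulates the continuity equation of a smooth flow as a Schrödinger equation. We work with the stochastic sampler, whose path law is stable under $L^2$ error.

**Quantum Speedups from Predictions.** Lin and Lin (2016) and Beigi and Taghavi (2020) turn a $T$-query classical algorithm, whose answers can be guessed with $G$ mistakes, into an $O(\sqrt{TG})$-query quantum algorithm. Our Lemma 1 is in this spirit, but it prepares states and treats partial mistakes, measured in Hellinger distance. Its proof builds a transducer in the sense of Belovs, Jeffery and Yolcu (2024), and it reuses the catalyst as in Belovs and Yolcu (2023). High precision then comes from a decay estimate for this transducer and oblivious amplitude amplification (Berry et al., 2015). Linear combinations of transducer runs have, to our recollection, also been used for time-dependent Hamiltonian simulation, and we do not claim that device as new.

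## 3 Preliminaries

We use two standard facts (Liptser and Shiryaev, 2001, Chapter 7; Montanari, 2023).

First, $m_s(Y_s)=\mathbb E[X\mid (Y_{s'})_{s'\le s}]$ is a martingale, and $Y$ is a Markov process that solves $dY_s=m_s(Y_s)\,ds+d\widetilde B_s$ for a Brownian motion $\widetilde B$.

Second, for bounded $X$, $s<s'$ and $n\in\mathbb R^d$, Girsanov's theorem and data processing give

$$\mathrm{KL}\Big(\mathrm{Law}(Y_{s'}\mid Y_s=y)\,\Big\|\,\mathcal N\big(y+(s'-s)n,(s'-s)I\big)\Big)\le\frac12\int_s^{s'}\mathbb E\big[\|m_t(Y_t)-n\|^2\mid Y_s=y\big]dt. \tag{1}$$

### 3.1 The Quantum Query Model

The estimate is a measurable map $\hat m:(0,S]\times\mathbb R^d\to\Sigma$. Here $\Sigma\subset\mathbb R^d$ is a known finite set of arbitrary size, such as the floating-point vectors, and its elements are encoded as bit strings. A query is the unitary

$$|s,y,w\rangle\mapsto|s,y,w\oplus\hat m_s(y)\rangle .$$

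Between queries, an algorithm may perform any operation that does not depend on $\hat m$ or $\mu$. Real vectors are stored in registers $L^2(\mathbb R^d)$. If the network reads finitely many bits of its input, this is the usual query model for a finite string, and the continuous registers are only workspace.

**Notation.** We identify a distribution $P$ with its density and its qsample with the unit vector $\sqrt P$. Recall that $\|\sqrt P-\sqrt Q\|^2\le \mathrm{KL}(P\|Q)$. The symbols $C$, $c$, $O$ and $\lesssim$ involve only absolute constants, and $\widetilde O$ hides logarithms of $d$, $R/\sigma$ and $1/\delta$. Ancillas in fixed, oracle-independent states are omitted.

## 4 Guarantee for the Quantum Predictor-Corrector Sampler

Section 4.1 describes the algorithm, Section 4.2 states its guarantee, and Section 4.3 presents the two main lemmas.

### 4.1 Algorithm

We begin with the assumption on the data, which determines the parameters.

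**Assumption 1.** The support of $\mu$ lies in $\{\|x\|\le R\}$ and can be covered by $\mathcal N_\sigma$ balls of radius $\sigma$. We write $d_\star=\min\{d,1+\log\mathcal N_\sigma\}$.

One may always use $d_\star=d$. Fix large absolute constants $C_0$, $C_1$ and $M_0$, in this order, and set

$$M=M_0+d+R/\sigma+1/\delta,\quad \ell=\log M,\quad \Lambda=C_0(d_\star+\ell),\quad\lambda=\sqrt{\Lambda\ell},\quad\Gamma=C_1\lambda\ell .$$

Let $h=M^{-4}$ and $N=1+\lceil4\ell/\log(1+h)\rceil$. For a shift $u\in[0,1)$, the grid is

$$s_k=S(1+h)^{k-N+u}\quad(0\le k<N),\qquad s_N=S,\qquad h_k=s_{k+1}/s_k-1\in(0,h].$$

We first define a classical process, which the algorithm will generate in superposition. It keeps a position $y_k$ and a cached denoiser value $r_k$, with $y_0\sim\mathcal N(0,s_0I)$ and $r_0=0$. The **predictor** step uses the cache and needs no query:

$$y_{k+1}\sim\mathcal N(y_k+h_ks_kr_k,\;h_ks_kI),\qquad z_k=\bot,\qquad r_{k+1}=r_k. \tag{2}$$

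The **corrector** step uses the answer $a_k=\hat m_{s_k}(y_k)$. Let $n_k$ be the projection of $a_k$ onto the ball with center $r_k$ and radius $3\sqrt{\Lambda/s_k}$, and put

$$\Delta_k=s_k\|n_k-r_k\|^2\le9\Lambda,\qquad \pi_k=h_k(\lambda+\Delta_k).$$

The step draws independently

$$y_{k+1}\sim\mathcal N(y_k+h_ks_kn_k,\;h_ks_kI),\qquad z_k=\begin{cases}a_k&\text{with probability }\pi_k,\\ \bot&\text{otherwise.}\end{cases} \tag{3}$$

If $z_k\neq\bot$, we call $k$ a *record*, set $r_{k+1}=n_k$, and incur the *charge* $1+\Delta_k/\lambda$. Otherwise $r_{k+1}=r_k$.

A history is *live* if its total charge is at most $\Gamma$. The process uses (3) at live histories and (2) at all others. The cache and the charge can be computed from the positions and the symbols $z_k$ without any query.

> **Algorithm 1: Quantum predictor-corrector sampler**
>
> 1. **Initialization.** Draw $u$ uniformly from $[0,1)$ and prepare $\sqrt{\mathcal N(0,s_0I)}$.
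> 2. **Generation.** Use Lemma 1, with precision $1/M$, to prepare the qsample of $(y_0,\dots,y_N,z_0,\dots,z_{N-1})$.
> 3. **Erasure.** Take the circuit of Lemma 1, with precision $1/M$, that draws only the symbols $z_k$ for a given path $(y_0,\dots,y_N)$. Apply its inverse.
> 4. **Decoupling.** Apply the unitary change of variables that replaces $y_k$ by $y_k-(s_k/S)y_N$ for $k<N$, and $y_N$ by $y_N/S$.
> 5. **Return** the last position register.

### 4.2 Theoretical Results

Our only assumption on the estimate is the usual bound on its score-matching error.

**Assumption 2.** $\displaystyle\int_0^S\mathbb E\|\hat m_s(Y_s)-m_s(Y_s)\|^2\,ds\le\varepsilon^2.$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Algorithm 1 makes*

$$O\big(\sqrt{d_\star}\,\ell^{3/2}+\ell^2\big)$$

*queries in the worst case, and its output state $\varrho$ satisfies*

$$1-\langle\sqrt{p_\sigma}|\varrho|\sqrt{p_\sigma}\rangle\le C(\varepsilon^2+\delta^2).$$

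*In particular, measuring $\varrho$ gives a sample whose law is within $O(\varepsilon+\delta)$ of $p_\sigma$ in total variation.*

The algorithm does not need to know $\varepsilon$. With $\widetilde O(\sqrt d)$ queries it tolerates a constant score error, whereas the optimal classical sampler tolerates an error of about $d^{-1/4}$.

### 4.3 Technical Novelty

**Proof Sketch.** Lemma 1 shows that Steps 2 and 3 cost about $\Gamma$ queries, regardless of the number $N$ of grid points. Lemma 2 implies that this budget is rarely exhausted. Girsanov's theorem then shows that the state after Step 3 is close to the qsample of the true path $(Y_{s_k})_k$. This path consists of its endpoint and an independent Brownian bridge. Step 4 therefore turns the state into a product, and discarding the bridge preserves coherence.

**Coherent Simulation Lemma.** We state the first lemma for a general process. Let $\mathcal A_0$ and $\mathcal A$ be Euclidean spaces, possibly of dimension zero. The histories of length $k$ form the space

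$$\Omega_k=\mathcal A_0\times\big(\mathcal A\times(\Sigma\cup\{\bot\})\big)^k .$$

A *scheme* assigns the following to every $v\in\Omega_k$ with $k<N$, measurably and independently of the oracle:

- a query point $q(v)$ and a predictor density $g_v$ on $\mathcal A$;
- for each $z\in\Sigma$, a density $f_{v,z}$ on $\mathcal A$ and a number $\pi_{v,z}\in(0,1)$.

We require that, for some numbers $\theta_k>0$ and $b\ge1$,

$$\theta_k\le\pi_{v,z}\le b\,\theta_k,\qquad 1-\Big(\int\sqrt{f_{v,z}\,g_v}\Big)^2\le\pi_{v,z}. \tag{4}$$

Writing $z\ne\bot$ at a live history $v\in\Omega_k$ has charge $\pi_{v,z}/\theta_k$, and all other steps have charge zero. As before, a history is live if its total charge is at most $\Gamma$.

At a live $v$, let $a$ be the oracle's answer at $q(v)$. The process draws a point from $f_{v,a}$, and independently writes $a$ with probability $\pi_{v,a}$ and $\bot$ otherwise. At any other $v$, it draws from $g_v$ and writes $\bot$. Let $\varphi_v$ be the square root of this transition density. Multiplication by the $N$ successive factors $\varphi_v$ defines an isometry $V:L^2(\Omega_0)\to L^2(\Omega_N)$.

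**Lemma 1.** *For every scheme and every $\zeta\in(0,1)$, there is a unitary circuit with $O(\Gamma+b\log(2b/\zeta))$ queries that maps each unit vector $\psi$ to a vector within distance $\zeta$ of $V\psi$.*

A direct classical simulation needs the answer $a$ at every step, even to decide whether to record it. The quantum circuit pays essentially only for the records.

**Denoiser Perturbation Lemma.** Write $m_k=m_{s_k}(Y_{s_k})$. Let $\xi_0,\xi_1,\dots$ be uniform variables on $[0,1]$, independent of each other and of $(X,B)$. Let $\mathcal H_k$ be generated by $(Y_s)_{s\le s_k}$ and $\xi_0,\dots,\xi_k$.

**Lemma 2.** *Suppose Assumption 1 holds. For any finite sequence of $(\mathcal H_k)$-stopping times $0=T_0\le T_1\le\dots\le N$, with probability at least $1-2M^{-2}$,*

$$\sum_i s_{T_i}\|m_{T_{i+1}}-m_{T_i}\|^2\lesssim\Lambda\ell^2 .$$

**Why the Dependence Is a Square Root.** Take the $T_i$ to be the record times. By Lemma 2, the values $\Delta_k$ at the records sum to $\widetilde O(d_\star)$, whether the denoiser moves gradually or in a few large jumps. Records with $\Delta_k>\lambda$ therefore have total charge $\widetilde O(d_\star/\lambda)$. The other records occur at rate at most $2\lambda$ and have total charge $\widetilde O(\lambda)$. The two terms balance at $\lambda\approx\sqrt{d_\star}$.

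## 5 The Lower Bound for Quantum Samplers

We next show that the square root cannot be improved at constant score error. The hard distribution hides half of its mass on a random codebook, and it has an accurate estimate that rarely reveals the codebook.

**Theorem 2.** *Let $d$ be larger than an absolute constant, let $R=\sqrt d$, and let $\varepsilon,\sigma\in(0,1]$. There is a finite set $\Sigma$ for which the following holds. If a quantum algorithm samples within total variation $1/4$ of $p_\sigma$ for every $\mu$ supported in $\{\|x\|\le R\}$ and every $\hat m$ satisfying Assumption 2, then it makes $\Omega(\varepsilon\sqrt d)$ queries. If the algorithm is classical, it makes $\Omega(\varepsilon^2d)$ queries.*

The classical rate is already known from Chen, Chen and Chewi (2026). We include it so that the separation is proved within one model. For a sufficiently small constant $\varepsilon$ and $R/\sigma=\mathrm{poly}(d)$, Theorems 1 and 2 show that the worst-case quantum complexity of both sampling and qsampling is $\widetilde\Theta(\sqrt d)$, while classical sampling requires $\Omega(d)$ queries.

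## 6 Conclusion

We showed that quantum access to a learned score gives a quadratic speedup for diffusion sampling at constant score error, and that this speedup is optimal up to logarithms. The same algorithm prepares a coherent sample from a bound on the score-matching error alone.

**Future Work and Limitation.** Our results concern queries. The operations between queries are explicit and sweep over $N=\mathrm{poly}(d,R/\sigma,1/\delta)$ grid points, but we do not give a gate-level or finite-precision analysis. The lower bound matches the upper bound, up to logarithms, only when $\varepsilon\ge1/\mathrm{polylog}(d)$. We do not determine whether polynomially accurate scores allow fewer than $\sqrt d$ quantum queries.

---

# Appendix

## A Notation

- $m_k=\mathbb E[X\mid\mathcal H_k]$ and $\mathrm{Var}_k=\mathbb E[\|X-m_k\|^2\mid\mathcal H_k]$. Both are functions of $Y_{s_k}$.
- $e_k=\|\hat m_{s_k}(Y_{s_k})-m_k\|$, and $\varepsilon_u^2=\sum_{k<N}h_ks_k\,\mathbb Ee_k^2$ is the error on the grid with shift $u$.
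- $\hat P$ is the law of the positions and symbols of the process in Section 4.1.
- $P_Y$ is the law of $(Y_{s_0},\dots,Y_{s_N})$.
- $P^*$ is the law obtained by taking $y_k=Y_{s_k}$ and drawing only the symbols by the rule of Section 4.1. We realize it by making a record at a live time $k$ exactly when $\xi_k\le\pi_k$.

The choice of parameters gives

$$s_0R^2\le M^{-2},\qquad hSR^2\le M^{-2},\qquad S/s_0\le2M^4,\qquad N+1\le M^5,$$

$$\sum_kh_k\lesssim\ell,\qquad 14\ell\le\lambda\le\Lambda,\qquad \pi_k\le10\Lambda h_k<1 .$$

Symbols introduced inside a proof are local to that proof.

## B The Detailed Comparison with Previous Work

**Score error.** Put $t=1/s$ and $p^{(t)}=\mu*\mathcal N(0,tI)$. Tweedie's formula reads $\nabla\log p^{(t)}(x)=s\,(m_s(sx)-x)$. Define a score estimate $\hat{\mathsf s}_t$ from $\hat m$ by the same formula. The integral in Assumption 2 then equals

$$\int_{\sigma^2}^\infty\mathbb E_{p^{(t)}}\|\hat{\mathsf s}_t-\nabla\log p^{(t)}\|^2\,dt ,$$

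the standard likelihood-weighted error. The classical rows of Table 1 use each paper's own version of this quantity, for example a sum over its time grid.

**The result of Layden et al. (2025).** Their algorithm queries a scalar potential whose gradient generates a flow on a torus. For a fixed time horizon, it uses $O(d^6/\delta^{1+2/j})$ steps, where $j\ge(d+7)/4$. The hidden factors involve derivatives of order $2(j+1)$ of the potential and of the square root of the generated density.

## C Property of the Denoiser and the Perturbation Lemma

The first lemma is a form of the known covering-number bounds for posterior concentration (Li and Yan, 2024). We include a proof.

**Lemma 3.** *With probability at least $1-M^{-2}$, every $k\le N$ satisfies*

$$s_k\mathrm{Var}_k\le\Lambda\qquad\text{and}\qquad s_j\|m_k-m_j\|^2\le\Lambda\ \text{ for all }j\le k. \tag{5}$$

*Proof.* Fix $j$ and write $s=s_j$. Draw $X'$ from the posterior given $Y_s$, conditionally independently of everything else, and put $Q=s\|X-X'\|^2$. Both $Z=(Y_s-sX)/\sqrt s$ and $Z'=(Y_s-sX')/\sqrt s$ are standard Gaussian, and $Z-Z'=\sqrt s\,(X'-X)$. Hence $\sqrt Q\le\|Z\|+\|Z'\|$.

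For a second bound, let $G(z)$ be the maximum of $\langle w,z\rangle$ over the at most $\mathcal N_\sigma^2$ unit vectors $w$ that point from one center of the cover to another. Put $G=0$ if there is only one center. Replace $X$ and $X'$ by their nearest centers, and use $\sigma\sqrt s\le1$. This gives

$$\sqrt Q\le4+G(Z)+G(Z').$$

Gaussian tail bounds, applied to the better of the two inequalities, give $\mathbb P(Q>C(d_\star+x))\le2e^{-x}$ for all $x\ge 0$. Since $Q\le4M^2$, taking $x=16\ell$ and $C_0$ large yields $\mathbb E(Q-\Lambda/2)_+\le8M^{-14}$. By Markov's inequality, for each $k\ge j$,

$$\mathbb P\big(\mathbb E[Q\mid\mathcal H_k]>\Lambda\big)\le\frac2\Lambda\,\mathbb E(Q-\Lambda/2)_+\le M^{-14}.$$

Finally, $\mathbb E[Q\mid\mathcal H_j]=2s_j\mathrm{Var}_j$. Also $\mathbb E[X-X'\mid\mathcal H_k]=m_k-m_j$, so $\mathbb E[Q\mid\mathcal H_k]\ge s_j\|m_k-m_j\|^2$. A union bound over at most $M^{10}$ pairs $(j,k)$ completes the proof. ∎

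### C.1 Proof of Lemma 2

We use the standard restart argument for exponential tails. Let $\tau_0$ be the first $k$ at which (5) fails, with $\tau_0=\infty$ if there is none. Fix an interval $[a,2a)$ and define

$$A_i=\mathbf 1\{T_{i+1}<\tau_0,\ s_{T_i}\in[a,2a)\}\;s_{T_i}\|m_{T_{i+1}}-m_{T_i}\|^2 .$$

Then $A_i$ is $\mathcal H_{T_{i+1}}$-measurable and $A_i\le\Lambda$.

For an integer $n\ge0$, let $\iota$ be the first index with $\sum_{i<\iota}A_i>5n\Lambda$. When $\iota$ exists, this partial sum is at most $(5n+1)\Lambda$, and $s_{T_\iota}\ge a$. Orthogonality of martingale increments gives

$$\mathbb E\Big[\sum_{i\ge\iota}A_i\,\Big|\,\mathcal H_{T_\iota}\Big]\le2a\,\mathrm{Var}_{T_\iota}\mathbf 1\{T_\iota<\tau_0\}\le2\Lambda .$$

The remaining sum therefore exceeds $4\Lambda$ with conditional probability at most $1/2$. By induction, $\mathbb P(\sum_iA_i>5n\Lambda)\le2^{-n}$.

Take $n=\lceil5\ell\rceil$ and sum over the $O(\ell)$ dyadic intervals that cover $[s_0,S]$. The total is $O(\Lambda\ell^2)$, except with probability $O(\ell M^{-3})\le M^{-2}$. By Lemma 3, $\tau_0=\infty$ except with probability $M^{-2}$. ∎

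## D Analysis for Algorithm 1

We first prove the simulation lemma. We then compare $\hat P$ with $P^*$, and finally combine the two parts.

### D.1 Proof of Lemma 1

**Step 1: spaces.** Let $\mathcal F=L^2(\Omega_N)$, and let $\gamma_v=\sqrt{g_v}\otimes|\bot\rangle$ be the amplitude of a predictor step. Let $J_k:L^2(\Omega_k)\to\mathcal F$ be the isometry that completes a history by predictor steps. The ranges $\mathcal T_k$ of these maps satisfy

$$\mathcal T_0\subset\mathcal T_1\subset\dots\subset\mathcal T_N=\mathcal F .$$

Let $\mathcal L_k\subset\mathcal T_k$ be the image of the functions supported on live histories. None of these spaces depends on the oracle.

We work in the direct sum of $N+1$ copies of $\mathcal F$: a *main line* and one *buffer* for each $k<N$. Write $\mathcal L=\bigoplus_{k<N}\mathcal L_k$, a subspace of the buffers.

**Step 2: one history.** Fix a live $v\in\Omega_k$ with oracle answer $a$, and put

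$$\pi=\pi_{v,a},\qquad t=\sqrt{\theta_k},\qquad c=\sqrt{1-\theta_k},\qquad\beta=\langle\gamma_v,\varphi_v\rangle=\sqrt{1-\pi}\int\sqrt{f_{v,a}g_v}.$$

By (4), $\pi\le1-\beta^2\le2\pi$ and $0\le\beta\le c$. Write $\varphi_v=\beta\gamma_v+\sqrt{1-\beta^2}\,\omega_v$, where $\omega_v$ is a unit vector orthogonal to $\gamma_v$. Define

$$\chi_v=\frac{(c-\beta)\,\gamma_v+t\sqrt{1-\beta^2}\,\omega_v}{1-c\beta}. \tag{6}$$

This is a unit vector, because $(c-\beta)^2+(1-c^2)(1-\beta^2)=(1-c\beta)^2$. Its component with symbol different from $\bot$ equals that of $\varphi_v$ multiplied by $t/(1-c\beta)$. This component carries the symbol $a$ and has squared norm

$$\frac{\theta_k\pi}{(1-c\beta)^2}\ge\frac{\theta_k\pi}{(1-\beta^2)^2}\ge\frac{\theta_k}{4\pi}. \tag{7}$$

**Step 3: one round.** We define two unitaries.

The unitary $U_{\rm corr}$ acts on buffer $k$, controlled on a live prefix $v\in\Omega_k$. On the remaining coordinates, it applies the Householder reflection that exchanges two real unit vectors: $\gamma_v$ followed by predictor steps, and $\chi_v$ followed by predictor steps. It is the identity on other prefixes and on the main line. It costs two queries for all buffers together: compute the answer at $q(v)$, reflect, and uncompute the answer. The uncomputation is valid because the reflection changes neither $k$ nor $v$.

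The unitary $U_{\rm pred}=W_{N-1}\cdots W_0$ uses no query. The factor $W_k$ acts on the contents $(x,w)$ of the main line and buffer $k$ as follows:

- on $\mathcal L_k\oplus\mathcal L_k$, it is the rotation $(x,w)\mapsto(cx-tw,\;tx+cw)$;
- on $\mathcal T_k^\perp\oplus\mathcal T_k^\perp$, it is the swap $(x,w)\mapsto(w,x)$;
- on the two copies of $\mathcal T_k\ominus\mathcal L_k$, it is the identity.

Let $U=U_{\rm pred}U_{\rm corr}$, and consider an input in $\mathcal T_0\oplus\mathcal L$. After $U_{\rm corr}$, buffer $k$ lies in $\mathcal L_k+(\mathcal T_{k+1}\ominus\mathcal T_k)$. By induction on $k$, the main line lies in $\mathcal T_k$ before $W_k$, and buffer $k$ lies in $\mathcal L_k$ after $W_k$. Thus $U$ maps $\mathcal T_0\oplus\mathcal L$ into $\mathcal F\oplus\mathcal L$.

**Step 4: an exact identity.** Let $\psi_k\in L^2(\Omega_k)$ be $\psi$ multiplied by the first $k$ factors $\varphi_v$. Let $\alpha(v)=(1-c\beta)/t$ at live histories and $\alpha(v)=0$ at the others. Define $w^*\in\mathcal L$ by $w_k^*=J_k(\alpha\psi_k)$. We claim that

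$$U(J_0\psi\oplus w^*)=V\psi\oplus w^*. \tag{8}$$

Suppose that the main line contains $J_k\psi_k$ before $W_k$. Fix a live $v$, and omit the factor $\psi_k(v)$ and the later predictor steps. The main line contains $\gamma_v$. By (6), buffer $k$ contains

$$\alpha\chi_v=\frac{c-\beta}{t}\,\gamma_v+\sqrt{1-\beta^2}\,\omega_v .$$

The rotation leaves $\big(c-(c-\beta)\big)\gamma_v=\beta\gamma_v$ in the main line and $\big(t+c(c-\beta)/t\big)\gamma_v=\alpha\gamma_v$ in the buffer. The swap moves $\sqrt{1-\beta^2}\,\omega_v$ to the main line. So the main line now contains $\varphi_v$, and the buffer is restored.

If $v$ is not live, nothing changes and $\varphi_v=\gamma_v$. Hence the main line contains $J_{k+1}\psi_{k+1}$ after $W_k$, which proves (8).

**Step 5: the buffers empty quickly.** For $w\in\mathcal L$, write $U(0\oplus w)=Hw\oplus Dw$. Both $H$ and $D$ are contractions.

Let $\mathrm{ch}\in[0,\Gamma+b]$ be the total charge of a history. Let $G$ be multiplication by $e^{-\mathrm{ch}/(2b)}$ on every copy of $\mathcal F$. Predictor steps carry no charge, so $\mathcal T_k$ and $\mathcal L_k$ are invariant under $G$. Since $G$ is self-adjoint, it commutes with the projections onto these spaces, and hence with $U_{\rm pred}$.

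At a live $v$, the unitary $U_{\rm corr}$ replaces $\gamma_v$ by $\chi_v$. By (7), it moves a fraction at least $\theta_k/(4\pi)$ of the squared norm to histories with additional charge $\pi/\theta_k\le b$. The weighted squared norm at $v$ thus drops by a fraction at least

$$\frac{\theta_k}{4\pi}\Big(1-e^{-\pi/(b\theta_k)}\Big)\ge\frac1{8b}.$$

Consequently,

$$\|GDw\|^2\le\|GU_{\rm corr}(0\oplus w)\|^2\le\Big(1-\frac1{8b}\Big)\|Gw\|^2 .$$

Iterating and removing the weights gives

$$\|D^nw\|\le\exp\Big(\frac{\Gamma+b}{2b}-\frac n{16b}\Big)\|w\|. \tag{9}$$

Now start with empty buffers. Write $U(J_0\psi\oplus0)=F_0\psi\oplus w^{(0)}$, and put $F_n\psi=HD^{n-1}w^{(0)}$ for $n\ge1$. By linearity, (8) says that

$$w^*=w^{(0)}+Dw^*,\qquad V\psi=F_0\psi+Hw^* .$$

By (9), $w^*=\sum_{n\ge0}D^nw^{(0)}$, so $V=\sum_{n\ge0}F_n$. Summing the geometric tail in (9) shows that, for any $\zeta'\in(0,1)$, some integer $K=O(\Gamma+b\log(2b/\zeta'))$ satisfies

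$$\Big\|V-\sum_{n=0}^{n'}F_n\Big\|\le\zeta'\qquad\text{for all }n'\ge K. \tag{10}$$

**Step 6: adding the terms coherently.** Use the direct sum of $4K$ main lines and one set of buffers. Let $A$ apply $U$ to line $j$ and the buffers, successively for $j=1,\dots,4K$. Define two oracle-independent isometries, both with empty buffers:

$$I_{\rm in}\psi=\frac1{\sqrt K}(\underbrace{J_0\psi,\dots,J_0\psi}_{K},0,\dots,0),\qquad I_{\rm out}x=\frac1{\sqrt{4K}}(x,\dots,x).$$

An input $J_0\psi$ on line $i$ contributes $F_{j-i}\psi$ to each line $j\ge i$. Therefore

$$I_{\rm out}^\dagger AI_{\rm in}=\frac12\bar V,\qquad \bar V=\frac1K\sum_{i=1}^K\sum_{n=0}^{4K-i}F_n ,$$

and $\|\bar V-V\|\le\zeta'$ by (10).

One round of oblivious amplitude amplification removes the factor $1/2$. Put

$$\widetilde A=-A\,(2I_{\rm in}I_{\rm in}^\dagger-1)\,A^\dagger\,(2I_{\rm out}I_{\rm out}^\dagger-1)\,A .$$

Expanding the product gives $I_{\rm out}^\dagger\widetilde AI_{\rm in}=(3\bar V-\bar V\bar V^\dagger\bar V)/2$. This is within $O(\zeta')$ of $V$, because $V^\dagger V=1$. Since $\widetilde A$ is unitary,

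$$\|\widetilde AI_{\rm in}\psi-I_{\rm out}V\psi\|^2=2-2\,\mathrm{Re}\,\langle V\psi,I_{\rm out}^\dagger\widetilde AI_{\rm in}\psi\rangle=O(\zeta').$$

Take $\zeta'=\zeta^2/C$. The circuit $\widetilde A$ makes $24K$ queries, and the encodings $I_{\rm in}$ and $I_{\rm out}$ can be applied or undone without queries. ∎

### D.2 The Budget and the Accuracy of the Process

Let $j(k)$ be the last record before time $k$, with $j(k)=0$ if there is none. Let $\tau$ be the first $k<N$ at which one of the following conditions fails, with $\tau=N$ if none fails:

1. The bounds (5) hold at $k$.
2. $s_k\le2s_{j(k)}$.
3. $s_{j(k)}\|r_k-m_{j(k)}\|^2\le\Lambda$.
4. The history at time $k$ is live.

These conditions depend only on $(y_0,\dots,y_k,z_0,\dots,z_{k-1})$.

For $k<\tau$, conditions 1–3 give $\|m_k-r_k\|\le2\sqrt{\Lambda/s_{j(k)}}\le3\sqrt{\Lambda/s_k}$. Thus $m_k$ lies in the ball onto which $a_k$ is projected, and

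$$\|n_k-m_k\|\le e_k\qquad(k<\tau). \tag{11}$$

**Lemma 4.** $P^*(\tau<N)\le10\varepsilon_u^2+O(M^{-2})$.

*Proof.* Let $\mathcal R$ be the set of records before $\tau$. We exclude five events.

(a) The bounds (5) fail at some $k$. This has probability at most $M^{-2}$ by Lemma 3.

(b) There are $j<k$ with $s_k>2s_j$ such that $\xi_i>h_i\lambda$ for all $j<i<k$. For each $j$ it suffices to consider the smallest such $k$. Since $\sum_{j<i<k}h_i\ge\log2-h\ge1/2$, the probability is at most $Ne^{-\lambda/2}\le M^{-2}$.

(c) The sum $\mathcal E=\sum_{k\in\mathcal R}s_ke_k^2$ exceeds $\Lambda$. A record at $k$ requires $\xi_k\le10\Lambda h_k$, and $\xi_k$ is independent of $e_k$. Hence $\mathbb E\mathcal E\le10\Lambda\varepsilon_u^2$, and the probability is at most $10\varepsilon_u^2$.

(d) The conclusion of Lemma 2 fails when $T_i$ is the $i$-th record time, with $T_i=N$ if there are fewer than $i$ records. This has probability at most $2M^{-2}$.

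(e) More than $C\lambda\ell$ indices satisfy $\xi_k\le2h_k\lambda$. Their expected number is $O(\lambda\ell)$, so for large $C$ the probability is at most $M^{-2}$ by Chernoff's bound.

Suppose that none of these events occurs and that $\tau<N$. We show that all four conditions hold at $\tau$, which is a contradiction.

Condition 1 holds because (a) does not occur. All times before $\tau$ are live and have $\pi_i\ge h_i\lambda$, so condition 2 holds because (b) does not occur.

For condition 3, if there is no earlier record, then $r_\tau=0$ and $s_0\|m_0\|^2\le1$. Otherwise $r_\tau=n_j$ for some $j\in\mathcal R$, and (11) gives $s_j\|r_\tau-m_j\|^2\le\mathcal E\le\Lambda$.

For condition 4, take $k\in\mathcal R$ and $j=j(k)$. By (11) and condition 2,

$$\Delta_k\le3s_ke_k^2+6s_j\|m_k-m_j\|^2+6s_j\|m_j-r_k\|^2 .$$

Summing over $\mathcal R$ gives

$$\sum_{k\in\mathcal R}\Delta_k\le3\mathcal E+O(\Lambda\ell^2)+6(1+\mathcal E)\lesssim\Lambda\ell^2 .$$

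A record with $\Delta_k\le\lambda$ has charge at most $2$ and satisfies $\xi_k\le2h_k\lambda$. Any other record has charge at most $2\Delta_k/\lambda$. The total charge before $\tau$ is therefore $O(\lambda\ell+\Lambda\ell^2/\lambda)=O(\lambda\ell)$, which is at most $\Gamma$ when $C_1$ is large. ∎

**Lemma 5.** $\|\sqrt{\hat P}-\sqrt{P^*}\|\lesssim\varepsilon_u+1/M$.

*Proof.* Let $P'$ be the law that has the initial distribution of $\hat P$, uses the transitions of $\hat P$ at times $k<\tau$, and uses those of $P^*$ at times $k\ge\tau$.

Given the history, $z_k$ has the same law under $P^*$ and $P'$, and it is independent of $y_{k+1}$ under both. Under $P^*$, the conditional law of $y_{k+1}$ is the transition kernel of $Y$. By convexity, the initial KL divergence is at most $s_0R^2/2$. The chain rule and (1) give

$$\mathrm{KL}(P^*\|P')\le\frac{s_0R^2}2+\frac12\sum_k\mathbb E\Big[\mathbf 1\{k<\tau\}\int_{s_k}^{s_{k+1}}\|m_s(Y_s)-n_k\|^2ds\Big].$$

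By the martingale property and (11), the $k$-th expectation is at most $h_ks_k\big(\mathbb Ee_k^2+\mathbb E\|m_{k+1}-m_k\|^2\big)$. Since $\sum_k\mathbb E\|m_{k+1}-m_k\|^2\le R^2$,

$$\|\sqrt{P^*}-\sqrt{P'}\|^2\le\tfrac12\big(s_0R^2+\varepsilon_u^2+hSR^2\big)\le\tfrac12\varepsilon_u^2+M^{-2}.$$

The densities of $P'$ and $\hat P$ agree on $\{\tau=N\}$, so they give the same mass to $\{\tau<N\}$. Hence

$$\|\sqrt{P'}-\sqrt{\hat P}\|\le\sqrt{2P'(\tau<N)}\le\sqrt2\Big(\sqrt{P^*(\tau<N)}+\|\sqrt{P^*}-\sqrt{P'}\|\Big).$$

Lemma 4 and the triangle inequality complete the proof. ∎

### D.3 Proof of Theorem 1

**Queries.** The process in Section 4.1 is a scheme with $\mathcal A_0=\mathcal A=\mathbb R^d$, $q(v)=(s_k,y_k)$, $\theta_k=h_k\lambda$ and $b=10\Lambda/\lambda$. The first part of (4) follows from $0\le\Delta_k\le9\Lambda$. For the Gaussians in (2) and (3), the second part reads

$$1-\Big(\int\sqrt{fg}\Big)^2=1-e^{-h_k\Delta_k/4}\le\pi_k .$$

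The isometry $V_{\rm gen}$ of this scheme maps $\sqrt{\mathcal N(0,s_0I)}$ to $\sqrt{\hat P}$.

For Step 3, take $\mathcal A_0=(\mathbb R^d)^{N+1}$, let $\mathcal A$ be a point, and keep the same query points, record probabilities and charges. The second part of (4) is now trivial. The isometry $V_{\rm rec}$ of this scheme has the same output space as $V_{\rm gen}$, and it maps $\sqrt{P_Y}$ to $\sqrt{P^*}$.

By Lemma 1, the two circuits make $O(\Gamma+b\ell)=O(\sqrt\Lambda\,\ell^{3/2})$ queries, which is the stated bound.

**Error for a fixed shift.** By Lemmas 1 and 5, the state after Step 2 is within $O(\varepsilon_u+1/M)$ of $\sqrt{P^*}=V_{\rm rec}\sqrt{P_Y}$. The circuit inverted in Step 3 is unitary and maps $\sqrt{P_Y}$ to within $1/M$ of this vector. So the state after Step 3 is within $O(\varepsilon_u+1/M)$ of $\sqrt{P_Y}$.

Under $P_Y$, the variables

$$Y_{s_k}-\frac{s_k}SY_S=B_{s_k}-\frac{s_k}SB_S\qquad(k<N)$$

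are jointly independent of $(X,B_S)$, and hence of $Y_S/S\sim p_\sigma$. Step 4 therefore maps $\sqrt{P_Y}$ to a product state whose last factor is $\sqrt{p_\sigma}$. The component of the actual final state whose last register is orthogonal to $\sqrt{p_\sigma}$ thus has norm $O(\varepsilon_u+1/M)$. In other words, the output $\varrho_u$ satisfies

$$1-\langle\sqrt{p_\sigma}|\varrho_u|\sqrt{p_\sigma}\rangle\lesssim\varepsilon_u^2+M^{-2}.$$

**Averaging over the shift.** As $u$ ranges over $[0,1)$, the points $s_k$ with $k<N$ sweep disjoint subintervals of $(0,S)$, and $ds_k=s_k\log(1+h)\,du$. Therefore

$$\int_0^1\varepsilon_u^2\,du\le\frac h{\log(1+h)}\,\varepsilon^2\le2\varepsilon^2 .$$

Since $\varrho=\int_0^1\varrho_u\,du$ and $1/M\le\delta$, the fidelity bound follows. The total variation bound follows because trace distance is at most the square root of the infidelity and does not increase under measurement. ∎

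## E The Proof for the Lower Bound

**The distribution.** Let $\nu$ be uniform on $\{\pm1\}^d$, and let $J=\lfloor d/10\rfloor\ge d/20$. Draw independent codewords $x_{ji}\sim\nu$ for $1\le j\le J$ and $1\le i\le2^j$. With $w_j=1/(J2^j)$, put

$$\mu=\frac12\nu+\frac12\sum_{j,i}w_j\delta_{x_{ji}} .$$

Let $Q_s$ be the law of $Y_s$ under the prior $\nu$. Given $X=x\in\{\pm1\}^d$, the density of $Y_s$ with respect to $Q_s$ is

$$L_y(x)=\frac{e^{\langle x,y\rangle}}{\prod_l\cosh y_l},\qquad\text{and}\qquad\mathbb E_\nu L_y=1 .$$

Under the prior $\mu$, the density of $Y_s$ is $Z(y)=\int L_y\,d\mu\ge1/2$, and the denoiser is $m(y)=\int xL_y\,d\mu/Z(y)$. Neither depends on $s$.

**The estimate.** Set $\gamma=\varepsilon^2/12800$. Call $x_{ji}$ *heavy at $y$* if $w_jL_y(x_{ji})>\gamma$. Define

$$\kappa_y(x)=1+\frac1J\sum_j\mathbf 1\{w_jL_y(x)\le\gamma\},\qquad m^0(y)=\frac{\mathbb E_\nu[xL_y\kappa_y]}{\mathbb E_\nu[L_y\kappa_y]}\in[-1,1]^d .$$

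The function $m^0$ does not depend on the codebook. Let $\tilde m(y)=m(y)$ if some codeword is heavy at $y$, and $\tilde m(y)=m^0(y)$ otherwise. For every fixed $y$, a union bound and a geometric sum give

$$\mathbb P\big(\tilde m(y)\ne m^0(y)\big)\le\mathbb E_\nu\sum_j2^j\,\mathbf 1\Big\{2^j<\frac{L_y}{\gamma J}\Big\}\le\frac2{\gamma J}=:p. \tag{12}$$

**Accuracy.** Consider the random vector

$$\Xi(y)=\mathbb E_\nu\big[L_y(x)(x-m^0(y))\big]+\sum_{j,i}w_jL_y(x_{ji})\,\mathbf 1\{w_jL_y(x_{ji})\le\gamma\}\,(x_{ji}-m^0(y)).$$

It has mean zero by the definition of $m^0$. If no codeword is heavy at $y$, then $\Xi=2Z\,(m-m^0)$. Otherwise $\tilde m=m$. In both cases,

$$Z\|m-\tilde m\|^2\le\frac{\|\Xi\|^2}{4Z}\le\frac12\|\Xi\|^2 .$$

The codewords are independent and $\|x-m^0\|^2\le4d$ on the cube. Hence

$$\mathbb E\|\Xi(y)\|^2\le\frac{4d}J\,\mathbb E_\nu\Big[L_y\sum_jw_jL_y\mathbf 1\{w_jL_y\le\gamma\}\Big]\le160\gamma\;\mathbb E_\nu\big[L_y\mathbf 1\{L_y\le2^{d/5}\}\big].$$

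In the last step, the geometric sum is at most $2\gamma$, and it vanishes unless $L_y\le\gamma J2^J\le2^{d/5}$.

The integral of the last expectation against $Q_s$ is $\mathbb P(L_{Y_s}(X)\le2^{d/5})$ with $X\sim\nu$. We have

$$\log L_{Y_s}(X)=d\log2-\sum_{l=1}^d\log(1+e^{-2G_l}),\qquad G_l\sim\mathcal N(s,s).$$

The event forces the sum to be at least $d/2$. Since $\log(1+x)\le\sqrt x$, each term has mean at most $\mathbb Ee^{-G_l}=e^{-s/2}$. By Markov's inequality, the event has probability at most $2e^{-s/2}$. Combining these bounds,

$$\mathbb E\int_0^\infty\!\!\int Z\|m-\tilde m\|^2\,dQ_s\,ds\le\int_0^\infty160\gamma e^{-s/2}ds=\frac{\varepsilon^2}{40}.$$

With probability at least $0.9$ over the codebook, the integrated error is therefore at most $\varepsilon^2/4$.

Let $\Sigma$ be a finite $(\varepsilon\sigma/2)$-net of $[-1,1]^d$. Obtain $\hat m$ and $\hat m^0$ from $\tilde m$ and $m^0$ by the same rounding to $\Sigma$. Rounding adds at most $\sqrt S\,\varepsilon\sigma/2=\varepsilon/2$ to the $L^2$ error on $(0,S]$. So $\hat m$ satisfies Assumption 2 with probability at least $0.9$, and (12) still holds for $\hat m$ and $\hat m^0$.

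**Indistinguishability.** We apply the hybrid argument of Bennett et al. (1997). Purify a $T$-query algorithm, and let $\psi_t$ be its state before query $t$ when it runs with $\hat m^0$. This state does not depend on the codebook. Let $\Pi$ project onto the query points at which the two oracles differ.

Replacing the oracles one query at a time shows that the two final states differ by at most $2\sum_t\|\Pi\psi_t\|$. By (12), $\mathbb E\|\Pi\psi_t\|^2\le p$. The expected total variation between the two outputs is therefore at most $2T\sqrt p$. For a classical algorithm it is at most $Tp$, by a union bound along the run with $\hat m^0$.

**The test.** Let $\mathcal G$ be the set of points whose sign vector is within Hamming distance $d/5$ of a codeword.

By Hoeffding's inequality, a fixed point belongs to $\mathcal G$ with probability at most $2^{J+1}e^{-0.18d}=o(1)$. The output obtained with $\hat m^0$ thus lies in $\mathcal G$ with average probability $o(1)$.

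Noise of level $\sigma\le1$ flips each sign independently with probability less than $0.16$, so $p_\sigma(\mathcal G)\ge1/2-o(1)$. A correct algorithm run with $\hat m$ thus lands in $\mathcal G$ with average probability at least $0.9\,(1/4-o(1))$.

For large $d$, it follows that $2T\sqrt p\ge1/5$ in the quantum case and $Tp\ge1/5$ in the classical case. Since $p=O(1/(\varepsilon^2d))$, Theorem 2 follows. ∎

## References

- D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. *STOC*, 2003.
- N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- S. Beigi and L. Taghavi. Quantum speedup based on classical decision trees. *Quantum*, 2020.
- A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.
- A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
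- C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 1997.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- D. Berry, A. Childs, R. Cleve, R. Kothari and R. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. *Physical Review Letters*, 2015.
- F. Chen, S. Chen and S. Chewi. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- L. Grover and T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.
- D. Layden, R. Sweke, V. Havlíček, A. Chowdhury and K. Neklyudov. Wavefunction flows: Efficient quantum simulation of continuous flow models. arXiv:2510.08462, 2025.
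- G. Li and Y. Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. *NeurIPS*, 2024.
- C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
- R. Liptser and A. Shiryaev. *Statistics of Random Processes I*, second edition. Springer, 2001.
- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- *Score Accuracy and the Query Complexity of Diffusion Sampling*. arXiv:2612.27482, 2026.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
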